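\documentclass[aps,pra,onecolumn,10pt,tightenlines,notitlepage,a4paper]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sP}{\mathsf{P}}

\begin{document}

\title{A sharp SPAM threshold for benchmarking sets of Pauli errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Benchmarking with random Pauli gates estimates individual error rates despite unknown state preparation and measurement (SPAM) errors, provided that every SPAM coefficient is at least a constant $1-c$.
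We ask what it costs to estimate the \emph{total} probability of a given set of $s$ errors, and find a sharp threshold at $c=1/2$.
Suppose that the noise is gate-independent, time-stationary and Markovian, that its total error probability is at most a known $\eta\le1/8$, and that there are at least $\log_2(100s/\epsilon)$ qubits.
For fixed $c$, the worst-case number of benchmarking measurements needed for precision $\epsilon\eta$ is then $\Theta(\epsilon^{-2})$ if $c<1/2$, $\Theta\bigl(\epsilon^{-2}(\log s/\log\log s)^2\bigr)$ if $c=1/2$, and $\epsilon^{-2}s^{\Theta(1)}$ if $c>1/2$.
The last exponent is always below one, and we determine its leading behavior at the threshold.
The same transition governs probabilistic error cancellation.
Among $n$-qubit Pauli channels whose eigenvalues are all at least $1-c$, the largest diamond norm of the inverse is bounded, $(2+o(1))n/\log_2n$, and exponential in $n$ in the three cases.
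\end{abstract}

\maketitle

\section{Introduction}

Randomized compiling reduces the noise in a quantum processor to a Pauli channel~\cite{WE}, which is described by a distribution $p$ over $4^n$ errors.
Many questions about the processor concern the probability $p(\sE)$ of a large set $\sE$ of these errors.
One may want to know how often a decoder fails, how often more than $w$ qubits flip, or how much of the noise is explained by a list of candidate faults.

Flammia and Wallman~\cite{FW} showed how to estimate each error rate in such a list with two guarantees.
The precision is proportional to the total error probability $1-p_0$, and the estimate is robust to unknown errors in state preparation and measurement (SPAM).
Their experiments produce decay curves $A_hf_h^m$, one for each Pauli operator $h$.
They call the SPAM $c$-stable if all the amplitudes obey $A_h\ge1-c$.
They take $c=1/2$ and remark that any other constant would serve.
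For their estimation tasks this is so, since a smaller amplitude costs only a constant factor in each curve.

Here we ask for the sum of the error rates in the list.
Without SPAM errors, the size of an event has no bearing on how well its probability can be estimated from samples.
Does this remain true for SPAM-robust estimation?
We show that it does if and only if $c<1/2$.
The constant chosen in Ref.~\cite{FW} is thus a critical point, and it has a scaling law of its own.

\subsection{Summary of Results}

We use the noise model and the experiments of Ref.~\cite{FW}.
The noise on Pauli gates is gate-independent, time-stationary and Markovian (GTM), and the SPAM is unknown and $c$-stable for a fixed $c\in(0,1)$.
The cost of a procedure is its number of measurements, each of which may follow a Pauli sequence of any length.
We are given a bound $\eta\le1/8$ on $1-p_0$, and we want $p(\sE)$ to within $\epsilon\eta$.
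As in Ref.~\cite{FW}, the precision is relative to the total error probability, not to $p(\sE)$.
Section~\ref{sec:estimation} explains how to find a suitable $\eta$ from data.

\begin{result}[Informal statement of Theorem~\ref{thm:main}]\label{res:main}
On $n\ge\log_2(100s/\epsilon)$ qubits, the worst-case number of benchmarking measurements needed to estimate the probability of a set of $s$ Pauli errors to within $\epsilon\eta$ is
\[
\Theta\Bigl(\frac1{\epsilon^2}\Bigr)\ \text{ if }c<\tfrac12,\qquad
\Theta\biggl(\frac1{\epsilon^2}\Bigl(\frac{\log s}{\log\log s}\Bigr)^{2}\biggr)\ \text{ if }c=\tfrac12,\qquad
\frac{s^{\Theta(1)}}{\epsilon^2}\ \text{ if }c>\tfrac12 .
\]
\end{result}

The upper bounds need no ancillas, one stabilizer group and two sequence lengths.
They also hold for any set of $s$ syndromes of a stabilizer group, with no condition relating $s$ to $n$.
For $c<1/2$, for instance, $O(\epsilon^{-2})$ measurements estimate the probability that a given decoder leaves a logical bit flip, to within $\epsilon\eta$, for a stabilizer code of any size.
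The lower bounds hold even if the SPAM errors are known and ancillas are allowed, provided that the gates between preparation and measurement are the noisy Pauli gates.

For $c>1/2$ we place the exponent of $s$ between explicit numbers $0<\beta_-(c)\le\beta_+(c)<1$.
Both are $(4+o(1))\gamma/\ln(1/\gamma)$ as $\gamma=c-1/2$ tends to $0$, and both tend to $1$ as $c\to1$.
In between we do not determine the exponent exactly.

The source of the transition is a fact about inverses.

\begin{result}[Informal summary of Theorem~\ref{thm:inverse} and Corollary~\ref{cor:pec}]
Among $n$-qubit Pauli channels $\Lambda$ whose eigenvalues are all at least $1-c$, the maximum of $\|\Lambda^{-1}\|_\diamond$ is
\[
\frac{1-o(1)}{1-2c}\ \text{ if }c<\tfrac12,\qquad
(2+o(1))\frac n{\log_2n}\ \text{ if }c=\tfrac12,\qquad
2^{\Theta(n)}\ \text{ if }c>\tfrac12 .
\]
\end{result}

The square of this norm is the sampling overhead of probabilistic error cancellation~\cite{TBG,RTG}.
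A channel that preserves $51\%$ of every Pauli expectation value has an inverse of norm at most $50$.
At $49\%$ the norm can be exponential in $n$.

Very simple noise already shows the effect.

\begin{result}[Informal statement of Corollary~\ref{cor:tail}]
Suppose that the readout flips two randomly chosen qubits with a fixed probability $c>1/2$ and is otherwise perfect.
Then for some $w$, Pauli-sequence experiments need $e^{\Omega(n)}$ measurements to estimate, to within $\eta/(6n+6)$, the probability that the gate noise flips at least $w$ qubits.
\end{result}

\subsection{Proof techniques}

A sequence of length $m$ returns a sample from a convolution $\sigma q^m$, where $\sigma$ describes the SPAM and $q$ is the syndrome distribution of the gate noise.
Stability bounds $\sigma^{-1}$ as an operator on $\ell_2$, which suffices for single error rates.
Large sets call for a bound on $\ell_1$.
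Our main tool is a contraction estimate for $e^{-t\sigma}$ on each intermediate space $\ell_{1+\theta}$.
It uses positivity of both $\sigma$ and its Fourier transform, and its proof is modeled on the Stroock--Varopoulos inequality~\cite{Var}.
At $c=1/2$ the contraction rate is about $\theta\ln(1/\theta)$, and this logarithm accounts for the $\log\log s$ in Result~\ref{res:main}.

For matching examples, we invert the two-flip readout exactly on a large auxiliary register and compress it with a random linear map.
For the estimator, we approximate $q=(\sigma q^m/\sigma)^{1/m}$ by a polynomial and estimate that polynomial without bias.
This strategy is borrowed from entropy estimation~\cite{JVHW,WY}.
At the threshold we bound each order in the expansion of the variance using a different $\theta$.

\subsection{Comparison with Prior Work}

Summing the pointwise estimates of Ref.~\cite[Theorem 11]{FW} costs $\tilde O(s^4/\epsilon^4)$ measurements.
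A better route is to hash errors to syndromes, as in Ref.~\cite{HYF}, and to combine the 2-norm guarantee of Ref.~\cite[Proposition 9]{FW} with the Cauchy--Schwarz inequality.
This costs $\tilde O(s/\epsilon^2)$, suppressing a logarithm of the spectral gap.
The ancilla-assisted benchmarking of Ref.~\cite{CZSJ} leads to the same factor of $s$.
We know of no better SPAM-robust bound, and ours improves on it by a power of $s$ for every $c$.

Flammia and O'Donnell~\cite{FO} estimate all error rates in the $\infty$-norm, essentially without SPAM errors.
O'Donnell and Sharma~\cite{OS} extend this to known depolarizing SPAM on each qubit.
At a fixed depolarizing rate their SPAM coefficients are exponentially small in $n$, whereas ours are bounded below but unknown and arbitrarily correlated.
The exponential lower bounds of Refs.~\cite{CZSJ,COZHJ} come from a shortage of ancillas, whereas ours persist when ancillas are supplied.

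Inversion by a geometric series, which works for $c<1/2$, is standard and has been used for readout errors~\cite{WCW}.
That a measure can be hard to invert although its Fourier transform is bounded below is the Wiener--Pitt phenomenon~\cite{WP}.
The special role of $1/2$ in it is due to Nikolski~\cite{Nik}.
He showed that a lower bound $\delta\le1/2$ on the transform gives no uniform control of the inverse on infinite groups.
Ohrysko recently proved that every $\delta>1/2$ does give such control, for arbitrary complex measures of norm at most one~\cite{Ohr}.
J\'onsson and Trefethen~\cite{JT} observed the related fact that the walk on the hypercube has large $\ell_1$ pseudospectra.
To our knowledge, the growth rates at and beyond the threshold in Theorem~\ref{thm:inverse} are new, as are the bounds on the number of measurements.

\section{Mathematical Preliminaries}

\subsection{Convolutions}

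For real functions $a,b$ on $\Z_2^k$ we write $ab$ for their convolution, and we write $1$ for the point mass $\delta_0$.
The Fourier transform $\hat a(h)=\sum_z(-1)^{h\cdot z}a(z)$ turns convolutions into pointwise products, and expressions such as $a^{-1}$ and $e^{-ta}$ are defined through it.
For a set $\sS$ we put $a(\sS)=\sum_{z\in\sS}a(z)$.
The pushforward of $a$ under a linear map $L$ is $L_*a$.
It respects convolution, and its Fourier coefficients are among those of $a$.

For $0\le\theta\le1$, let $\|a\|_{[\theta]}$ be the operator norm of convolution by $a$ on the real space $\ell_{1+\theta}$.
This norm is submultiplicative, and
\begin{align}\label{eq:holder}
\|a\|_{[\theta]}\le\|a\|_{[0]}=\|a\|_1,\qquad
\sum_{z\in\sS}|a(z)|\le|\sS|^{\theta/(1+\theta)}\|a\|_{[\theta]} .
\end{align}
The second bound is H\"older's inequality applied to $a=a\delta_0$.
We write $H(x)=-x\ln x-(1-x)\ln(1-x)$.

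\begin{definition}[Stable distributions]
A probability distribution $\sigma$ on $\Z_2^k$ is \emph{$c$-stable} if $\hat\sigma(h)\ge1-c$ for all $h$.
We denote by $\Gamma_k(c)$ the maximum of $\|\sigma^{-1}\|_1$ over such $\sigma$.
\end{definition}

The quantity $\Gamma_k(c)$ is at least $1$ and is nondecreasing in $k$ and $c$.
Mixing a maximizer with a small multiple of $\delta_0$ shows that it is left-continuous in $c$.
Since $\sigma(0)$ is the average of $\hat\sigma$, a $c$-stable distribution has $\sigma(0)\ge1-c$.
It therefore has the form
\begin{align}\label{eq:split}
\sigma=(1-c)+c\nu,\qquad \nu\text{ a probability distribution with }\hat\nu\ge0 .
\end{align}

\subsection{Model assumptions}

Let $\sP^n\cong\Z_2^{2n}$ be the Pauli group modulo phases, with symplectic form $\langle\cdot,\cdot\rangle$.
In a GTM model~\cite[Definition 2]{FW}, each Pauli gate $\mathcal P$ is implemented as $\mathcal P\Lambda$ for one fixed channel $\Lambda$.
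Each preparation is a fixed state and each measurement is a fixed POVM.
We write $p$ for the error distribution of the Pauli twirl of $\Lambda$ and $f_h=\sum_a(-1)^{\langle h,a\rangle}p_a$ for its eigenvalues.

A stabilizer group $\sG$ with independent generators $g_1,\dots,g_k$ has the syndrome map $\pi(a)=(\langle g_i,a\rangle)_i\in\Z_2^k$.
The experiment ${\bf RunCB}(\sG,m)$ of Ref.~\cite{FW} prepares the stabilizer state of $\sG$, applies $m+1$ uniformly random Pauli gates, and measures the generators.
It returns the outcome plus the syndrome of the product of the gates.
By Ref.~\cite[Proposition 5]{FW}, the output distribution has Fourier coefficients $A_hf_h^m$ for $h\in\sG$, where the SPAM coefficients $A_h$ do not depend on $m$.
In our notation,
\begin{align}\label{eq:law}
{\bf RunCB}(\sG,m)\sim\sigma q^m,\qquad q=\pi_*p,
\end{align}
where $\sigma$ is the output distribution at $m=0$.
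The model is \emph{$c$-stable} if $\sigma$ is $c$-stable for every $\sG$, in agreement with Ref.~\cite[Definition 3]{FW}.

\begin{definition}[Measurement complexity]
Let $T_c^\star(s,\epsilon)$ be the least $T$ with the following property.
For every $n\ge\log_2(100s/\epsilon)$, every $\sE\subseteq\sP^n$ with $|\sE|\le s$, and every $\eta\in(0,1/8]$, some procedure makes at most $T$ adaptive calls to ${\bf RunCB}$ and returns $p(\sE)$ to within $\epsilon\eta$ with probability at least $2/3$, under every $c$-stable GTM model with $1-p_0\le\eta$.
\end{definition}

\section{Inverting a stable distribution}

\subsection{A contraction estimate}

Put $v(0)=1$, and for $0<\theta\le1$ put $v(\theta)=\max_{0\le x\le1}(x^\theta-x)^2$.
For $0<\theta<1$ the maximum is at $x^{1-\theta}=\theta$, which gives
\begin{align}\label{eq:v}
v(\theta)=\exp\Bigl(-\frac{2H(\theta)}{1-\theta}\Bigr).
\end{align}
Thus $v$ decreases continuously and strictly from $v(0)=1$ to $v(1)=0$.
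Define
\[
\kappa(\theta)=1-c-c\,v(\theta),
\]
which increases from $1-2c$ to $1-c$.

\begin{lemma}\label{lem:contract}
If $\sigma$ is $c$-stable, then $\|e^{-t\sigma}\|_{[\theta]}\le e^{-\kappa(\theta)t}$ for all $t\ge0$ and $\theta\in[0,1]$.
\end{lemma}

\begin{proof}
For $\theta=0$, Eq.~\eqref{eq:split} gives $\|e^{-t\sigma}\|_1\le e^{-(1-c)t}e^{ct}$.
Now let $\theta>0$ and write $x^{\langle r\rangle}=\operatorname{sgn}(x)|x|^r$.
For real numbers $a,b$,
\begin{align*}
a\,b^{\langle\theta\rangle}+b\,a^{\langle\theta\rangle}-2a^{\langle\frac{1+\theta}2\rangle}b^{\langle\frac{1+\theta}2\rangle}
&=\operatorname{sgn}(ab)\bigl(|a|^{1/2}|b|^{\theta/2}-|b|^{1/2}|a|^{\theta/2}\bigr)^2\\
&\ge-v(\theta)\bigl(|a|^{1+\theta}+|b|^{1+\theta}\bigr).
\end{align*}
For the inequality, assume by symmetry that $|b|=x^2|a|$ with $0\le x\le1$.
The square then equals $|a|^{1+\theta}(x^\theta-x)^2$.

Given a real function $\phi$, take $a=\phi(z)$ and $b=\phi(z')$, multiply by $\nu(z+z')/2$, and sum over $z$ and $z'$.
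Writing $\psi(z)=\phi(z)^{\langle(1+\theta)/2\rangle}$, we obtain
\[
\sum_z(\nu\phi)(z)\,\phi(z)^{\langle\theta\rangle}\ge\sum_{z,z'}\nu(z+z')\psi(z)\psi(z')-v(\theta)\sum_z|\phi(z)|^{1+\theta}.
\]
The double sum is nonnegative because $\hat\nu\ge0$.
Hence $\sum_z(\sigma\phi)(z)\phi(z)^{\langle\theta\rangle}\ge\kappa(\theta)\sum_z|\phi(z)|^{1+\theta}$.
For $\phi_t=e^{-t\sigma}\phi$ this says that
\[
\frac{d}{dt}\sum_z|\phi_t(z)|^{1+\theta}\le-(1+\theta)\kappa(\theta)\sum_z|\phi_t(z)|^{1+\theta},
\]
and integrating proves the claim.
\end{proof}

\subsection{A solvable example}

Let $\mu_N$ be uniform on the $N$ unit vectors of $\Z_2^N$.
The \emph{two-flip distribution} $\sigma_N=(1-c)+c\mu_N^2$ is $c$-stable.
From now on,
\[
y=\sqrt{(1-c)/c}\,.
\]

\begin{lemma}\label{lem:twoflip}
Let $N\ge2$ and $w\le N$ be even, and let $M_w$ be the sum of $|\sigma_N^{-1}(z)|$ over the strings $z$ of weight $w$.
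Then
\begin{align}\label{eq:Mw}
M_w=\binom Nw\frac N{cy}\int_0^\infty e^{-yNt}\cos^{N-w}t\,\sin^wt\,dt
\;\ge\;\frac{y^{-w}}{1-c}\Bigl(1-\frac{(w+2)^2}{2(1-c)N}\Bigr).
\end{align}
\end{lemma}

\begin{proof}
We have $\hat\sigma_N=c(y^2+\hat\mu_N^2)$ and $N\hat\mu_N(h)=\sum_j(-1)^{h_j}$.
Therefore
\[
\frac1{\hat\sigma_N(h)}=\frac N{cy}\operatorname{Re}\int_0^\infty e^{-yNt}\prod_{j=1}^N\bigl(\cos t+i(-1)^{h_j}\sin t\bigr)\,dt .
\]
The coefficient of $(-1)^{h\cdot z}$ on the right is $\sigma_N^{-1}(z)$.
The integrand in Eq.~\eqref{eq:Mw} is nonnegative, so the equality follows.

Next, $\cos^{N-w}t\,\sin^wt\ge t^w(1-Nt^2/2)$ for all $t\ge0$.
For $t\le1$ this follows from $\sin t\ge t\cos t$ and $\cos t\ge1-t^2/2$, and for $t>1$ the right side is negative.
The integral is thus at least
\[
\frac{w!}{(yN)^{w+1}}\Bigl(1-\frac{(w+2)^2}{2y^2N}\Bigr).
\]
Combine this with $\binom Nw\ge\frac{N^w}{w!}\bigl(1-\frac{w^2}{2N}\bigr)$, using $cy^2=1-c$ and $1+y^{-2}=1/(1-c)$.
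If either bracket is negative, the claimed bound is trivial.
\end{proof}

At $c=1/2$, each even weight well below $\sqrt N$ carries mass about $2$ or more.
These strings make up a tiny part of $\Z_2^N$, so we can compress the example to far fewer bits.

\begin{lemma}\label{lem:hash}
Let $\sigma$ be $c$-stable on $\Z_2^N$ and let $g=\sigma^{-1}$.
For $\sB\subseteq\Z_2^N$ put $M=\sum_{z\in\sB}|g(z)|$.
\begin{enumerate}
\item[(a)] $\Gamma_k(c)\ge M-2^{-k}|\sB|\,\|g\|_1$.
\item[(b)] If $|\sB|\le2^{(1-\zeta)k}$ and $\zeta k\ge4$, then $\Gamma_k(c)\ge(M/2-1)/(2^{\lceil2/\zeta\rceil}+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L:\Z_2^N\to\Z_2^k$ be a uniformly random linear map.
The distribution $L_*\sigma$ is $c$-stable and has inverse $L_*g$.
Hence $\|L_*g\|_1\le\Gamma_k(c)$ for every $L$.

(a) Let $D(z)=|g(z)|-\sum_{z'\ne z,\,Lz'=Lz}|g(z')|$.
Each fiber of $L$ contains at most one $z$ with $D(z)>0$, and $D(z)\le|L_*g(Lz)|$.
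So $\|L_*g\|_1\ge\sum_{z\in\sB}D(z)$.
Now take expectations, using that two distinct strings collide with probability $2^{-k}$.

(b) Let $K$ be the largest number of points of $\sB$ in one fiber.
Then
\[
\sum_{z\in\sB}\operatorname{sgn}(g(z))\,L_*g(Lz)\le K\,\Gamma_k(c).
\]
Since $g$ sums to $1$, the mean of $L_*g(Lz)$ is $g(z)+2^{-k}(1-g(z))$.
The left side therefore has mean at least $M/2-1$.

We bound $\mathbb EK$ by a standard argument from linear hashing (see Ref.~\cite{ADMPT} for finer results).
A set of more than $2^{j-1}$ points contains $j+1$ affinely independent ones, and $L$ is constant on these with probability $2^{-kj}$.
For $j\ge2/\zeta$ this gives
\[
\Pr(K>2^{j-1})\le|\sB|^{j+1}2^{-kj}\le2^{k-\zeta kj}\le4^{-j}.
\]
Hence $\mathbb EK\le2^{\lceil2/\zeta\rceil}+\sum_{j\ge1}2^j4^{-j}=2^{\lceil2/\zeta\rceil}+1$.
\end{proof}

\subsection{Growth of the inverse}

For $c>1/2$, let $\theta_c\in(0,1)$ be the zero of $\kappa$.
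By Eq.~\eqref{eq:v}, it solves $H(\theta_c)/(1-\theta_c)=\ln(1/y)$.
Define
\begin{align}\label{eq:beta}
\beta_+(c)=\frac{2\theta_c}{1+\theta_c},\qquad
\beta_-(c)=2\sup_{\substack{0<\alpha\le1/2\\0<t<\pi/2}}\frac{H(\alpha)+\alpha\ln\sin t+(1-\alpha)\ln\cos t-yt}{H(\alpha)} .
\end{align}

\begin{theorem}\label{thm:inverse}
Fix $c\in(0,1)$ and let $k\to\infty$.
\begin{enumerate}
\item[(i)] If $c<1/2$, then $\Gamma_k(c)$ increases to $1/(1-2c)$.
\item[(ii)] $\Gamma_k(1/2)=(1+o(1))\,k/\log_2k$.
\item[(iii)] If $c>1/2$, then $2^{(\beta_--o(1))k}\le\Gamma_k(c)^2\le2^{(\beta_++o(1))k}$, and $0<\beta_-\le\beta_+<1$.
\end{enumerate}
Moreover, $\beta_\pm(\frac12+\gamma)=(4+o(1))\gamma/\ln(1/\gamma)$ as $\gamma\downarrow0$, and $\beta_\pm(c)\to1$ as $c\to1$.
\end{theorem}

\begin{proof}
We start with the upper bounds.
Since $\sigma^{-1}=\int_0^\infty e^{-t\sigma}dt$, Lemma~\ref{lem:contract} and Eq.~\eqref{eq:holder} give $\Gamma_k(c)\le2^{k\theta/(1+\theta)}/\kappa(\theta)$ whenever $\kappa(\theta)>0$.
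Take $\theta=0$ for (i), and $\theta$ arbitrarily close to $\theta_c$ for (iii).
At $c=1/2$ the lemma also gives $\|e^{-t\sigma}\|_1\le1$, so for $\theta>0$,
\[
\Gamma_k(\tfrac12)\le\int_0^\infty\min\bigl\{1,2^{k\theta}e^{-\kappa(\theta)t}\bigr\}\,dt=\frac{1+k\theta\ln2}{\kappa(\theta)} .
\]
Here $\kappa(\theta)=(1+o(1))\theta\ln(1/\theta)$ as $\theta\to0$, by Eq.~\eqref{eq:v}.
The choice $\theta=(\ln k)/k$ gives the upper bound in (ii).

For the lower bound in (i), let $N\to\infty$ in Lemma~\ref{lem:twoflip} and use
\[
\sum_{w\text{ even}}\frac{y^{-w}}{1-c}=\frac1{1-2c}.
\]

For (ii), fix $\zeta\in(0,1)$ and take $N=2k^2$.
Let $\sB$ be the Hamming ball of radius $W=\lfloor(1-\zeta)k/\log_2k\rfloor$.
Since $W^2/N\to0$, Lemma~\ref{lem:twoflip} gives $M_w\ge2-o(1)$ uniformly over even $w\le W$.
Thus $M\ge(1-o(1))W$.
Also $|\sB|\le(eN/W)^W=2^{(1-\zeta+o(1))k}$, while $\|\sigma_N^{-1}\|_1=O(k^2)$ by the upper bound just proved.
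Lemma~\ref{lem:hash}(a) yields $\Gamma_k(1/2)\ge(1-o(1))W$, and $\zeta$ was arbitrary.

For (iii), fix $\zeta$, $\alpha$ and $t$, and let $\Xi$ be the numerator in the definition of $\beta_-$.
Let $N$ be the largest even integer with $NH(\alpha)\le(1-\zeta)k\ln2$, and let $w$ be the largest even integer with $w\le\alpha N$.
The set $\sB$ of strings of weight $w$ has size at most $2^{(1-\zeta)k}$.
Restricting the integral in Eq.~\eqref{eq:Mw} to $[t,t+1/N]$ gives $M_w\ge e^{N\Xi-o(N)}$.
If $\Xi>0$, Lemma~\ref{lem:hash}(b) then gives $\log_2\Gamma_k(c)\ge(1-\zeta)k\,\Xi/H(\alpha)-o(k)$.
If $\Xi\le0$ this is trivial.
The lower bound follows, and with it $\beta_-\le\beta_+$.

It remains to study the exponents.
For small $\alpha$ and $t=\alpha/y$, Taylor expansion gives
\[
\Xi=\alpha\ln(1/y)+O(\alpha^2/y^2).
\]
Hence $\beta_->0$ whenever $y<1$.
At $c=1/2+\gamma$ we have $\ln(1/y)=(2+o(1))\gamma$, and $\alpha=\gamma/\ln(1/\gamma)$ gives $\beta_-\ge(4+o(1))\gamma/\ln(1/\gamma)$.
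The equation for $\theta_c$ gives $\theta_c=(2+o(1))\gamma/\ln(1/\gamma)$, so $\beta_+$ matches this.
Finally, $\alpha=1/2$ and $t=\pi/4$ give $\beta_-\ge1-\pi y/(2\ln2)$, which tends to $1$ as $c\to1$.
\end{proof}

\section{Estimation procedure and sample complexity}\label{sec:estimation}

We first fix a stabilizer group $\sG$ and estimate $q(\sS)$ for a set $\sS$ of at most $s$ syndromes, where $s\ge2$.
Throughout this section $\sigma$ is $c$-stable, $1-q(0)\le\eta\le1/8$, and $0<\epsilon\le1$.
Choose $\theta_1\in[0,1]$ with $\kappa_1=\kappa(\theta_1)>0$, and set
\[
m=\Bigl\lfloor\frac1{8\eta}\Bigr\rfloor,\quad
\lambda=\frac{\kappa_1}3,\quad
B=s^{\theta_1/(1+\theta_1)},\quad
R=\Bigl\lceil\log_2\frac{100B}\epsilon\Bigr\rceil,\quad
D=\Bigl\lceil\frac{12R}{\kappa_1^2}\Bigr\rceil .
\]
Note that $1/m\le16\eta$.
By Eq.~\eqref{eq:law} we can sample from $\sigma$ and from $\tau=\sigma q^m$.
We approximate $1/x$ and $(x'/x)^{1/m}$ by the polynomials
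\[
Q(x)=\lambda\sum_{i=0}^{D-1}(1-\lambda x)^i,\qquad
F(x,x')=\sum_{j=0}^R\binom{1/m}j\bigl(x'Q(x)-1\bigr)^j .
\]
The total degree of $F$ is at most $RD$.

\medskip
\noindent${\bf SetMass}(\sG,\sS,T)$: Estimator for the probability of a set of syndromes.
\begin{enumerate}
\item Draw independent Poisson variables $N$ and $N'$ of mean $T$.
\item Collect outputs $z_1,\dots,z_N$ of ${\bf RunCB}(\sG,0)$ and $z'_1,\dots,z'_{N'}$ of ${\bf RunCB}(\sG,m)$.
\item Set $U_i=T^{-i}\sum\delta_{z_{l_1}+\dots+z_{l_i}}$, summing over ordered tuples of distinct indices, with $U_0=1$. Form $U'_j$ from the second sample in the same way.
\item Expand $F$ in monomials and replace each $x^ix'^j$ by $U_iU'_j$. Return the sum of the resulting function over $\sS$.
\end{enumerate}

Define functions $F_{ij}$ on the syndromes by $F(\sigma+x,\tau+x')=\sum_{i,j}F_{ij}\,x^ix'^j$, where $x$ and $x'$ are formal variables.

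\begin{lemma}\label{lem:poisson}
The output of ${\bf SetMass}$ has mean $F_{00}(\sS)$ and variance at most
\[
\sum_{i+j\ge1}\frac{i!\,j!}{T^{i+j}}\max_zF_{ij}(\sS+z)^2 .
\]
\end{lemma}

\begin{proof}
List all the numbers $\sigma(z)$ and $\tau(z)$ in a vector $\omega$.
The corresponding outcome counts $N_l$ are independent Poisson variables of mean $T\omega_l$.
The quantity $\Phi(\omega)=F(\sigma,\tau)(\sS)$ is a polynomial in $\omega$.
The output $Y$ is obtained from $\Phi$ by replacing each power $\omega_l^r$ with $N_l(N_l-1)\cdots(N_l-r+1)/T^r$.
On generating functions, this replaces $e^{\omega\cdot\xi}$ with $\prod_l(1+\xi_l/T)^{N_l}$, and
\[
\mathbb E\prod_l(1+\xi_l/T)^{N_l}(1+\xi'_l/T)^{N_l}=e^{\omega\cdot\xi}\,e^{\omega\cdot\xi'}\exp\Bigl(\sum_l\omega_l\xi_l\xi'_l/T\Bigr).
\]
Comparing coefficients gives, in multi-index notation,
\[
\mathbb EY=\Phi(\omega),\qquad\mathbb EY^2=\sum_\alpha\frac{\omega^\alpha}{\alpha!\,T^{|\alpha|}}\bigl(\partial^\alpha\Phi(\omega)\bigr)^2 .
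\]
Suppose that $\alpha$ differentiates $i$ times in coordinates of $\sigma$ and $j$ times in coordinates of $\tau$.
Then $\partial^\alpha\Phi=i!\,j!\,F_{ij}(\sS+z)$, where $z$ is the sum of the labels of those coordinates.
The weights $\omega^\alpha/\alpha!$ of all such $\alpha$ add up to $1/(i!\,j!)$ by the multinomial theorem.
\end{proof}

\begin{proposition}\label{prop:moments}
The output $Y$ of ${\bf SetMass}$ satisfies $|\mathbb EY-q(\sS)|\le\epsilon\eta/2$.
For any $\theta_2,\theta_3,\ldots\in[\theta_1,1]$,
\begin{align}\label{eq:var}
\operatorname{Var}Y\le256\eta^2\sum_{r=1}^{RD}s^{2\theta_r/(1+\theta_r)}\Bigl(\frac{2^{12}\,r}{\kappa(\theta_r)^2\,T}\Bigr)^r .
\end{align}
\end{proposition}

\begin{proof}
Fix $\theta\ge\theta_1$ and write $\kappa=\kappa(\theta)$, so that $\lambda\le\kappa/3$.
By Lemma~\ref{lem:contract},
\[
\|1-\lambda\sigma\|_{[\theta]}\le e^{-\kappa\lambda}+(e^\lambda-1-\lambda)\le1-\kappa\lambda+\tfrac32\lambda^2\le1-\tfrac12\kappa\lambda .
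\]
Give polynomials in $x,x'$ the submultiplicative norm
\[
\Bigl\|\sum_{i,j}a_{ij}x^ix'^j\Bigr\|=\sum_{i,j}\|a_{ij}\|_{[\theta]}\,(\kappa/64)^{i+j}.
\]
Then $\|1-\lambda(\sigma+x)\|\le1-\kappa\lambda/4$.
It follows that $\|Q(\sigma+x)\|\le4/\kappa$ and $\|(1-\lambda(\sigma+x))^D\|\le2^{-R}$.
From $xQ(x)=1-(1-\lambda x)^D$ and $\tau=\sigma q^m$ we get the identity
\begin{align}\label{eq:ratio}
(\tau+x')Q(\sigma+x)-1=(q^m-1)-q^m\bigl(1-\lambda(\sigma+x)\bigr)^D+(x'-xq^m)Q(\sigma+x).
\end{align}
The three terms have norm at most $2m\eta\le1/4$, $2^{-R}\le1/8$ and $1/8$.
Since $|\binom{1/m}j|\le1/(mj)$ for $j\ge1$, we conclude that $\|F(\sigma+x,\tau+x')-1\|\le1/m$.
For each $r\ge1$, therefore,
\[
\sum_{i+j=r}\|F_{ij}\|_{[\theta]}\le16\eta\,(64/\kappa)^r .
\]
Apply this with $\theta=\theta_r$, and use Eq.~\eqref{eq:holder}, Lemma~\ref{lem:poisson} and $i!\,j!\le r^r$.
This proves Eq.~\eqref{eq:var}.

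For the bias, take $\theta=\theta_1$.
The Fourier coefficients of $q$ are positive and $\|q^m-1\|_1\le1/4$, so $q=\sum_{j\ge0}\binom{1/m}j(q^m-1)^j$.
By Eq.~\eqref{eq:ratio}, the functions $\tau Q(\sigma)-1$ and $q^m-1$ have norm at most $1/2$ and differ by at most $2^{-R}$.
Their $j$th powers thus differ by at most $j2^{1-j}2^{-R}$.
Summing over $j\le R$ and adding the tail $j>R$ gives $\|F_{00}-q\|_{[\theta_1]}\le3\cdot2^{-R}/m$.
By Eq.~\eqref{eq:holder}, the bias is at most $48\eta B2^{-R}\le\epsilon\eta/2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume $c$-stable GTM noise and $1-q(0)\le\eta\le1/8$.
For any set $\sS$ of at most $s$ syndromes, $q(\sS)$ can be estimated to within $\epsilon\eta$ with probability at least $9/10$ using
\begin{enumerate}
\item[(a)] $O\bigl(\kappa(\theta)^{-4}s^{2\theta/(1+\theta)}\epsilon^{-2}\bigr)$ measurements, for any $\theta$ with $\kappa(\theta)>0$;
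\item[(b)] $O(J^2\epsilon^{-2})$ measurements if $c=1/2$, where $\ell=\log_2s$ and $J=\ell/\ln(e\ell)$.
\end{enumerate}
The implied constants are absolute.
For $c<1/2$, the choice $\theta=0$ gives $O\bigl((1-2c)^{-4}\epsilon^{-2}\bigr)$.
\end{theorem}

\begin{proof}
It suffices to make $\operatorname{Var}Y\le\epsilon^2\eta^2/80$.
Chebyshev's inequality then bounds the failure probability by $1/20$, and aborting when $N+N'>40T$ adds at most $1/20$.
Below, $C$ is a large absolute constant.

(a) Take every $\theta_r=\theta$ and $T=CB^2/(\kappa_1^4\epsilon^2)$, and put $b=2^{12}/(\kappa_1^2T)$.
Since $R\le8B/\epsilon$ and $D\le13R/\kappa_1^2$, we have $bRD\le1/4$.
The sum in Eq.~\eqref{eq:var} is then at most $B^2\sum_rbr\,4^{1-r}\le2bB^2=O(\epsilon^2/C)$.

(b) Take $\theta_r=\min\{1,r/\ell\}$, so that $s^{2\theta_r}\le4^r$ and $B\le2$.
We have $H(\theta)/(1-\theta)\ge\theta\ln(e/\theta)$, and $(1-e^{-2x})/2\ge x/3$ for $x\in[0,1]$.
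Equation~\eqref{eq:v} therefore gives
\[
\kappa(\theta)\ge\tfrac13\theta\ln(e/\theta).
\]
In particular $\kappa_1\ge1/(3J)$ and $D=O(RJ^2)$.
For $r\le\ell$,
\[
\ln(e\ell)\le(1+\ln r)\ln(e\ell/r)\le2\sqrt r\,\ln(e\ell/r),
\]
which implies $r/\kappa(\theta_r)^2\le36J^2$.
For $\ell<r\le RD$ we have $r/\kappa(1)^2=4r=O(R^2J^2)$.
With $T=CJ^2/\epsilon^2$, the first term of the sum in Eq.~\eqref{eq:var} is $O(\epsilon^2/C)$, and the $r$th term is at most $[O(R^2\epsilon^2/C)]^r$.
Since $R^4\epsilon^2=O(1)$, the terms with $r\ge2$ add up to $O(\epsilon^2/C^2)$.
\end{proof}

A random stabilizer group reduces arbitrary sets of errors to sets of syndromes.

\begin{corollary}\label{cor:sets}
Assume $c$-stable GTM noise with $1-p_0\le\eta\le1/8$, and let $n\ge\log_2(100s/\epsilon)$.
For any set $\sE$ of at most $s$ Pauli errors, $p(\sE)$ can be estimated to within $\epsilon\eta$ with probability at least $0.85$, with the measurement bounds of Theorem~\ref{thm:upper}.
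\end{corollary}

\begin{proof}
Choose $\sG$ uniformly among stabilizer groups with $k=\lceil\log_2(100s/\epsilon)\rceil$ independent generators.
By symmetry, a fixed nonidentity Pauli has zero syndrome with probability $(2^{2n-k}-1)/(4^n-1)\le2^{-k}$.
Let $\sS=\pi(\sE)$.
Each $b\notin\sE$ satisfies $\pi(b)\in\sS$ with probability at most $\epsilon/100$, and
\[
q(\sS)-p(\sE)=\sum_{b\notin\sE,\ \pi(b)\in\sS}p_b .
\]
The term $b=0$ appears with probability at most $1/100$.
The remaining terms have total mean at most $\epsilon(1-p_0)/100$, so they exceed $\epsilon(1-p_0)/4$ with probability at most $4/100$.
Since $1-q(0)\le\eta$, we can apply Theorem~\ref{thm:upper} with precision $\epsilon/2$.
\end{proof}

Here $2^k=O(s/\epsilon)$, and $\hat U_i(h)$ is $i!/T^i$ times an elementary symmetric polynomial in the signs $(-1)^{h\cdot z_l}$.
For fixed $c$ and $\theta$, the estimate can therefore be computed with $\operatorname{poly}(n,s,1/\epsilon)$ arithmetic operations.

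If no good bound $\eta$ is available, a doubling search like that of Ref.~\cite{FW} supplies one.
Let $\eta_0=1-q(0)\in(0,1/8]$.
The drop $\Delta_m=\sigma(0)-(\sigma q^m)(0)$ in the probability of the zero outcome is the average over $h$ of $A_h(1-f_h^m)$.
The numbers $1-f_h$ lie in $[0,2\eta_0]$ and average to $\eta_0$.
By concavity,
\[
\tfrac12(1-c)(1-e^{-2m\eta_0})\le\Delta_m\le m\eta_0 .
\]
For $j=0,1,\dots$, estimate $\Delta_{2^j}$ to within $(1-c)/8$ with failure probability $1/(40(j+1)^2)$.
Stop when the estimate reaches $(1-c)/4$.
With probability at least $0.95$, the final $m=2^j$ obeys $(1-c)/8\le m\eta_0\le2$.
Then $\eta=\min\{2/m,1/8\}$ lies between $\eta_0$ and $16\eta_0/(1-c)$, and the final precision is $O_c(\epsilon)(1-p_0)$.
The search takes $O_c\bigl(\log(1/\eta_0)\log\log(1/\eta_0)\bigr)$ extra measurements.

\section{Lower bounds on the sample complexity}

Identify $\Z_2^k$ with the $X$-type errors on the first $k$ qubits.
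We consider models in which preparation is perfect and $\Lambda$ is a Pauli channel with such errors.
Every measurement is preceded by an error drawn from a known $c$-stable distribution $\sigma$ on $\Z_2^k$.
Each SPAM coefficient is then a Fourier coefficient of $\sigma$ times an eigenvalue of $\Lambda$.
If $1-p_0\le\eta$, the model is therefore $(c+2\eta)$-stable.

We allow more than ${\bf RunCB}$.
A \emph{Pauli-sequence experiment} prepares any state of the qubits and of noiseless ancillas, applies a classically chosen sequence of noisy Pauli gates, and makes any measurement after the readout error.
The experiments may be chosen adaptively.

\begin{proposition}\label{prop:lower}
Let $k\ge1$ and $\eta\in(0,1/8]$, and let $u$ be uniform on $\Z_2^k$.
Put $K=\|\sigma^{-1}-u\|_1$ and $d=(\sigma^{-1}-u)/K$, and let $\sE\subseteq\Z_2^k$ satisfy $|d(\sE)|\ge3\epsilon$.
Suppose that $T$ Pauli-sequence experiments estimate $p(\sE)$ to within $\epsilon\eta$ with probability $2/3$ in every such model with $1-p_0\le\eta$.
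Then
\[
T\ge\frac{(1-c)\,d(\sE)^2\,\|\sigma^{-1}\|_1^2}{648\,\epsilon^2}.
\]
\end{proposition}

\begin{proof}
A Fourier coefficient at any $h\ne0$ shows that $K\ge1$.
Also $K\ge\|\sigma^{-1}\|_1-1$, so $K\ge\|\sigma^{-1}\|_1/2$.
The function $d$ sums to $0$ and has $\|d\|_1=1$.
Let $a=\eta/2$, and for $|t|\le1$ consider the error distribution
\[
p_t=(1-\eta)+au+a(|d|+td),
\]
where $|d|$ is the pointwise absolute value.

An experiment with $m$ gates is the ideal experiment with one Pauli error inserted, drawn from $P_t=\sigma p_t^m$.
We may reveal this error to the experimenter, who can then simulate everything else.
It is thus enough to consider procedures that choose $m$ and receive a sample from $P_t$.

We bound the Fisher information of this sample uniformly in $m$.
It vanishes for $m=0$, so let $m\ge1$.
The function $b_t=p_t-au$ is nonnegative and has mass $1-a$.
Using $\sigma d=(1-u)/K$ and $(1-u)u=0$, we find
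\[
\partial_tP_t=\frac{ma}K(1-u)p_t^{m-1}=\frac{ma}K\bigl(b_t^{m-1}-(1-a)^{m-1}u\bigr).
\]
We also have the pointwise bounds
\[
P_t\ge(1-c)(1-\eta)\,b_t^{m-1},\qquad P_t\ge\bigl(1-(1-a)^m\bigr)u\ge ma(1-a)^{m-1}u .
\]
The square of a difference of nonnegative numbers is at most the sum of their squares.
Hence
\[
\sum_z\frac{(\partial_tP_t(z))^2}{P_t(z)}\le\frac1{K^2}\Bigl(\frac{(ma)^2(1-a)^{m-1}}{(1-c)(1-\eta)}+ma(1-a)^{m-1}\Bigr)\le\frac2{(1-c)K^2},
\]
where we used $(ma)^2(1-a)^m\le4/e^2$ and $(1-a)(1-\eta)>4/5$.

Integrating the derivative of the pointwise square root of $P_t$ from $-t$ to $t$ gives
\[
\sum_z\sqrt{P_t(z)P_{-t}(z)}\ge1-\frac{t^2}{(1-c)K^2}.
\]
This holds after every history.
By induction on the number of experiments, the two distributions of the full transcript have affinity at least $1-Tt^2/((1-c)K^2)$.

Now take $t=3\epsilon/|d(\sE)|$.
The values $p_{\pm t}(\sE)$ differ by $3\epsilon\eta$, so the two transcripts must be at total variation distance at least $1/3$.
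Their affinity is then at most $\sqrt{8/9}<17/18$.
This forces $T\ge(1-c)K^2/(18t^2)$, which implies the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $c\in(0,1)$.
Uniformly in $s\ge4$ and $0<\epsilon\le1/6$,
\begin{enumerate}
\item[(i)] $T_c^\star(s,\epsilon)=\Theta_c(\epsilon^{-2})$ if $c<1/2$;
\item[(ii)] $T_{1/2}^\star(s,\epsilon)=\Theta\bigl(\epsilon^{-2}(\log s/\log\log s)^2\bigr)$;
\item[(iii)] $s^{\beta_-(c)-o(1)}\le\epsilon^2T_c^\star(s,\epsilon)\le s^{\beta_+(c)+o(1)}$ as $s\to\infty$ if $c>1/2$, with $\beta_\pm$ as in Eq.~\eqref{eq:beta}.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Corollary~\ref{cor:sets}, with $\theta$ arbitrarily close to $\theta_c$ in case (iii).
For the lower bounds, let $k=\lfloor\log_2s\rfloor$ and take $\eta$ small.
Choose a $(c-2\eta)$-stable $\sigma$ that attains $\Gamma_k(c-2\eta)$, so that the resulting models are $c$-stable.
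The set $\sE=\{z:d(z)>0\}$ has at most $s$ elements, and $d(\sE)=1/2$.
Apply Proposition~\ref{prop:lower} and let $\eta\to0$.
By left-continuity of $\Gamma_k$,
\[
T_c^\star(s,\epsilon)\ge\frac{(1-c)\,\Gamma_k(c)^2}{2592\,\epsilon^2}.
\]
Theorem~\ref{thm:inverse} completes the proof.
\end{proof}

The limit $\eta\to0$ is used only to absorb the contribution of one noisy gate to the SPAM coefficients.
Any fixed $\eta$ with $c-2\eta>1/2$ already forces a power of $s$.

\section{Correlated readout and other applications}

Independent faults cannot produce a large inverse.
Suppose that $\sigma=\exp\bigl(\sum_{z\ne0}\lambda_z(\delta_z-1)\bigr)$ with $\lambda_z\ge0$, as in a Pauli--Lindblad model~\cite{BMKT}.
Then $\|\sigma^{-1}\|_1\le e^{2\sum\lambda_z}$, while the average of $\ln\hat\sigma$ is $-\sum\lambda_z$.
Stability therefore gives $\|\sigma^{-1}\|_1\le(1-c)^{-2}$ for every $c$.

For readout that flips a random number of random qubits, there is a simple criterion.
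The eigenvalues probe the generating function of that number only on $[-1,1]$, but the norm of the inverse depends on its complex zeros.

\begin{proposition}\label{prop:zeros}
Let $\Phi$ be a probability generating function that is positive on $[-1,1]$, and let $\sigma=\Phi(\mu_n)$.
If $\Phi$ has no zero in the closed unit disk, then $\|\sigma^{-1}\|_1$ is bounded in $n$.
If it has a zero in the open unit disk, then $\|\sigma^{-1}\|_1=e^{\Omega(n)}$.
\end{proposition}

\begin{proof}
In the first case, Wiener's lemma shows that the Taylor coefficients of $1/\Phi$ are absolutely summable, which gives the bound.

In the second case, write $\Phi(x)=(x-x_0)\Psi(x)$ with $|x_0|<1$.
The Taylor coefficients of $\Psi$ have absolute sum at most $1/(1-|x_0|)$.
Choose $\alpha\in(0,1)$ so small that $\rho=\sqrt{(|x_0|+\alpha)/(1-\alpha)}<1$, and let $W=\lfloor\alpha n\rfloor$.
Put $\phi_{-1}=0$ and $\phi_0=1$, and define
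\[
(1-w/n)\,\phi_{w+1}=x_0\phi_w-(w/n)\,\phi_{w-1}\quad(0\le w<W),\qquad\phi_w=0\quad(w>W).
\]
Induction gives $|\phi_w|\le\rho^w$.
Regard $\phi$ as a complex function on $\Z_2^n$ that depends only on the weight.
The recurrence says that $(\mu_n-x_0)\phi$ vanishes except at weights $W$ and $W+1$, where its modulus is at most $2\rho^{W-1}$.
Evaluating $\phi=\sigma^{-1}\Psi(\mu_n)(\mu_n-x_0)\phi$ at the origin gives
\[
1\le\frac{2\rho^{W-1}}{1-|x_0|}\,\|\sigma^{-1}\|_1 .\qedhere
\]
\end{proof}

The two-flip readout has $\Phi(x)=1-c+cx^2$.
Its zeros $\pm iy$ enter the open disk exactly when $c>1/2$.
Another example is $\Phi(x)=1-c+ce^{b(x-1)}$, which mixes perfect shots with shots whose qubits flip independently.
It vanishes at $1+(2\ln y+i\pi)/b$, which lies in the open disk when $c>1/2$ and $b$ is a large enough constant.

\begin{corollary}\label{cor:tail}
Let the readout error be $\Phi(\mu_n)$, where $\Phi$ is as in Proposition~\ref{prop:zeros} and has a zero in the open unit disk, and let $\eta\in(0,1/8]$.
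For some $w$, estimating the probability that $\Lambda$ flips at least $w$ qubits to within $\eta/(6n+6)$, for all bit-flip channels $\Lambda$ with $1-p_0\le\eta$, requires $e^{\Omega(n)}$ Pauli-sequence experiments.
\end{corollary}

\begin{proof}
The function $d$ depends only on the weight and has $\|d\|_1=1$.
Some weight class therefore has $d$-mass at least $1/(n+1)$ in absolute value.
That class is a difference of two tail sets, and one of these has $|d(\sE)|\ge1/(2n+2)$.
Apply Propositions~\ref{prop:lower} and~\ref{prop:zeros} with $\epsilon=1/(6n+6)$ and $1-c=\min_{[-1,1]}\Phi$.
\end{proof}

The other constant $1/2$ in Ref.~\cite{FW} concerns the gate noise.
A Pauli channel is called $c$-weak there if its eigenvalues are all at least $1-c$.

\begin{corollary}\label{cor:pec}
The maximum of $\|\Lambda^{-1}\|_\diamond$ over $c$-weak Pauli channels on $n$ qubits is $\Gamma_{2n}(c)$.
\end{corollary}

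\begin{proof}
The channel is $c$-weak exactly when $p$ is $c$-stable on $\Z_2^{2n}$.
Its inverse is $\rho\mapsto\sum_ap^{-1}(a)P_a\rho P_a$, with $p^{-1}$ the convolution inverse.
The diamond norm of this map is at most $\|p^{-1}\|_1$, and a maximally entangled input attains the bound.
\end{proof}

Below the threshold, one data set serves for all events.
This allows us to choose among arbitrary noise models in the 1-norm.

\begin{corollary}
Assume $c$-stable GTM noise with $c<1/2$ and $1-p_0\le\eta\le1/8$.
Let $q_1,\dots,q_M$ be candidate syndrome distributions for a stabilizer group $\sG$, with $M\ge2$.
With $O_c(\epsilon^{-2}\log(M/\delta))$ measurements one can find, with probability $1-\delta$, an index $i$ such that
\[
\|q_i-q\|_1\le3\min_j\|q_j-q\|_1+4\epsilon\eta .
\]
\end{corollary}

\begin{proof}
We use Yatracos's minimum-distance rule~\cite{Yat}.
Repeat the procedure of Theorem~\ref{thm:upper} with $\theta=0$ and take medians.
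This estimates $q(\sS)$ to within $\epsilon\eta$ simultaneously for the at most $M^2$ sets $\sS=\{z:q_j(z)>q_l(z)\}$.
Choose the $q_i$ with the smallest maximal deviation from these estimates.
For any $j$, that deviation is at most $\|q_j-q\|_1/2+\epsilon\eta$.
One of the sets witnesses $\|q_i-q_j\|_1/2$, so $\|q_i-q_j\|_1\le2\|q_j-q\|_1+4\epsilon\eta$.
The triangle inequality finishes the proof.
\end{proof}

Suppose that each qubit is paired with an ancilla that has no gate noise, and that the SPAM of the Bell pairs is $c$-stable with $c<1/2$.
The syndrome then identifies the Pauli error, and the corollary becomes a SPAM-robust guarantee in the diamond norm for any finite family of Pauli channels.

\section{Conclusion}

In the GTM model, a constant lower bound on the SPAM coefficients is enough to estimate any single Pauli error rate.
It is enough to estimate the probability of every set of syndromes, at a cost independent of the size of the set, exactly when that constant exceeds $1/2$.
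At $1/2$ the overhead is $(\log s/\log\log s)^2$, and below $1/2$ it is a power of $s$.
The hard instances include readout that merely alternates at random between good and bad shots.

We have not found the exact exponent for a fixed $c>1/2$.
At $c=3/4$, for example, Eq.~\eqref{eq:beta} places it between $0.23$ and $0.30$.
Our lower bounds also leave out experiments with trusted non-Pauli gates, which could be used to randomize the SPAM errors.
It would be useful to know how much trusted control is needed to remove the threshold, and whether the upper bounds extend to gate-dependent noise.

\end{document}
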